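# The description length of skeptical inferences in multi-label ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many bits are needed to write down the set of E-admissible, or of maximal, rankings of $m$ labels under a credal set. Up to polynomial factors, the answer is the Bell number $B_m$ for E-admissibility and $m!$ for maximality. When a fraction $\varepsilon$ of the rankings may be misclassified, we find the sharp growth rate for E-admissibility for every superpolynomially small $\varepsilon$, and we attain it with an algorithm that only tests for ties. At $\varepsilon=m^{-7}$, E-admissibility takes $2^{(1+o(1))m\log\log m}$ bits, whereas maximality still takes $2^{(1+o(1))m\log m}$.

## 1. Introduction

In multi-label ranking, a learner orders $m$ labels so that those relevant to a given instance come first. The usual measure of error is the ranking loss, whose expectation is minimized by sorting the labels by their marginal probabilities [1]. When the distribution is only known to lie in a credal set, a skeptical learner returns a set of rankings, most often the E-admissible or the maximal ones [2].

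Several works have studied such predictions. Destercke [3] approximates them from outside by a partial order. Carranza Alarcón and Destercke [4] compute exact predictions for the Hamming loss. Carranza Alarcón and Nguyen [5] treat the ranking loss for general credal sets, for imprecise probabilistic trees and for independent labels. In the last setting, both rules give the same prediction, and a small matrix of pairwise comparisons summarizes it. For general credal sets they give no such summary, and they regard E-admissibility as the harder rule. The standard method for that rule solves one linear program per decision [6], hence $m!$ of them.

We ask what replaces this summary when independence is dropped: *how many bits does it take to write down a skeptical prediction, in the best possible format?* The table gives our answer. Its first column is exact up to constant factors, and the other two up to polynomial factors. Here $B_m$ is the number of partitions of $m$ labels.

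| | Independent labels | Imprecise trees | General credal sets |
|---|---|---|---|
| E-admissibility | $m\log m$ | $2^m$ | $B_m$ |
| Maximality | $m\log m$ | $2^m$ | $m!$ |

Since $m!/B_m=((1+o(1))\ln m)^m$, E-admissible sets are simpler by a superexponential factor. The gap widens if we may err on $\varepsilon m!$ rankings. For $\varepsilon=m^{-\omega(1)}$ and $\Lambda=\min\{\ln(1/\varepsilon),m\}$, we prove that E-admissibility takes

$$\Big((1+o(1))\,e^{-\Lambda/m}\,\frac{\Lambda}{\ln\Lambda}\Big)^m$$

bits, while maximality still takes at least $m!/(8m^4)$.

The closest earlier results concern hyperplane arrangements. Lawrence [7] studied the orthants met by a convex set, and Kamiya, Takemura and Terao [8] counted the sets of rankings met by a generic hyperplane. Bandelt, Chepoi and Knauer [9, §1.3] decompose the chambers met by a convex set into cells indexed by minimal intersections of hyperplanes. Our exact upper bound for E-admissibility is that decomposition, read in the present setting. To our knowledge, the matching lower bound, the approximate rates and the separation from maximality are new. Our proofs adapt the counting of chambers by nearest points, due to Miles [10] for rankings and to Lofano and Paolini [11] and Kabluchko [12] in general. They also use Behrend's idea [13] of selecting many points on one sphere.

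Section 2 fixes the notation. Section 3 treats the general case, then trees, then label independence. All proofs are in the appendix. The exact polynomial factors, and the rate for E-admissibility when $\varepsilon>m^{-7}$, are left open.

## 2. Preliminaries

Throughout, $m\ge2$, $[m]=\{1,\dots,m\}$, and $\log$ has base $2$. The query instance is fixed and omitted.

### 2.1. Multi-label ranking

Let $\mathscr R$ be the set of rankings of $[m]$. We write $\sigma(k)$ for the label in position $k$, and $r_\sigma=(\sigma^{-1}(1),\dots,\sigma^{-1}(m))$ for the vector of positions. For $y\in\{0,1\}^m$, the ranking loss counts the pairs in which an irrelevant label precedes a relevant one. If the $t$-th relevant label has position $k$, it contributes $k-t$. Hence

$$\ell_R(\sigma,y)=\langle r_\sigma,y\rangle-\binom{y_1+\dots+y_m+1}{2}.$$

### 2.2. Skeptic inferences and their description length

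A credal set $\mathcal P$ is a nonempty closed convex set of distributions on $\{0,1\}^m$. Its marginal set is the compact convex set

$$K=\{(P(Y_1=1),\dots,P(Y_m=1)):P\in\mathcal P\}.$$

Every polytope in $[0,1]^m$ is a marginal set: take the convex hull of the product distributions given by its vertices.

Put $C_\sigma=\{p\in\mathbb R^m:p_{\sigma(1)}\ge\dots\ge p_{\sigma(m)}\}$. The E-admissible and the maximal rankings are

$$\begin{aligned}
E(K)&=\{\sigma:K\cap C_\sigma\neq\emptyset\},\\
M(K)&=\{\sigma:\text{no }\tau\text{ has }\langle r_\sigma-r_\tau,p\rangle>0\text{ for all }p\in K\}.
\end{aligned}$$

We always have $E(K)\subseteq M(K)$.

**Definition 1.** Let $\varepsilon\ge0$. Consider the families $\mathcal C$ of subsets of $\mathscr R$ such that, for every credal set, some $S\in\mathcal C$ satisfies $|S\triangle E(K)|\le\varepsilon m!$. The *description length* $L_E(m,\varepsilon)$ is the least value of $\log|\mathcal C|$. We define $L_M(m,\varepsilon)$ in the same way.

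For $\varepsilon=0$, this is the logarithm of the number of possible predictions. It is at most $m!$.

### 2.3. Ties and bucket orders

For a partition $X$ of $[m]$, let $V_X$ be the space of vectors that are constant on each block. Then $V_X^\perp$ consists of the vectors that sum to zero on each block.

The *tie partition* of a vector $p$ groups the labels with equal coordinates. Sorting these groups by decreasing value gives the *bucket order* of $p$. Its linear extensions form the set $[p]=\{\sigma:p\in C_\sigma\}$.

We give each partition the weights

$$\mu(X)=\prod_{J\in X}(|J|-1)!,\qquad w(X)=\frac{\mu(X)}{m!}.$$

Thus $w$ is the law of the partition into cycles of a uniformly random permutation.

For $c\in V_X^\perp$, call an ordering of a block *$c$-positive* if all its initial sums of $c$ are nonnegative. The weights enter through the classical cycle lemma [14].

**Lemma 1.** *Let $c\in V_X^\perp$. There are at least $\mu(X)$ ways to choose a $c$-positive ordering of every block. There are exactly $\mu(X)$ if $c$ has nonzero sum on every nonempty proper subset of a block. If $\sigma$ is a concatenation of such orderings, then $\langle c,p\rangle\ge0$ for all $p\in C_\sigma$.*

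## 3. Describing skeptic inferences for the Ranking loss

### 3.1. General case

We begin with an algorithm that enumerates partitions instead of rankings. For each partition, it asks whether some distribution in $\mathcal P$ ties the labels within every block. If $\mathcal P$ is a polytope, this is one linear program.

> **Algorithm 1** (E-admissible rankings from ties)
>
> **Data:** a credal set, and a family $\mathcal A$ of partitions closed under merging blocks.
>
> For each $X\in\mathcal A$ with $K\cap V_X\ne\emptyset$, choose any $q_X\in K\cap V_X$ and record its bucket order.
>
> **Result:** the recorded bucket orders, which represent $S_{\mathcal A}=\bigcup_X[q_X]$.

**Proposition 1.** *For every credal set and every choice of the points $q_X$,*

$$S_{\mathcal A}\subseteq E(K)\qquad\text{and}\qquad |E(K)\setminus S_{\mathcal A}|\le(1-w(\mathcal A))\,m!.$$

*In particular, $S_{\mathcal A}=E(K)$ when $\mathcal A$ contains all partitions.*

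The error bound does not depend on the credal set. Each test has at most $m^m$ recorded outcomes, including the negative one, so

$$L_E(m,\varepsilon)\le|\mathcal A|\,m\log m\qquad\text{whenever }w(\mathcal A)\ge1-\varepsilon.\tag{1}$$

**Example 1.** Let $K$ be the segment from $(0.9,0.7,0.3,0.1)$ to $(0.1,0.3,0.7,0.1)$. Ties occur only at its midpoint and at its second endpoint. The corresponding bucket orders are

$$\{1,2,3\}\succ\{4\}\qquad\text{and}\qquad\{3\}\succ\{2\}\succ\{1,4\}.$$

Together they give the seven E-admissible rankings. No single partial order describes this set: the preferences common to all seven are $2\succ4$ and $3\succ4$, and these allow eight rankings.

For lower bounds, we look for many groups of rankings that can be accepted or rejected independently.

**Definition 2.** Pairwise disjoint nonempty sets $R_1,\dots,R_n\subseteq\mathscr R$ are *switches* for a decision rule if, for every $I\subseteq[n]$, some credal set has a prediction that contains $R_i$ for $i\in I$ and is disjoint from $R_i$ for $i\notin I$.

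**Lemma 2.** *If a rule has $n$ switches, its description length satisfies $L(m,0)\ge n$. If each switch has at most $\rho m!$ elements, their union has $Wm!$ elements, and $W\ge8\varepsilon$, then $L(m,\varepsilon)\ge W/(8\rho)$.*

The next proposition is a converse to Proposition 1. However we weight the partitions, a polynomial share of them carries independent information.

**Proposition 2.** *Give arbitrary nonnegative weights to the partitions of $[m]$ other than the partition into singletons. There is a family $\mathcal F$ with at least a fraction $1/(16m^5)$ of the total weight, together with switches $(R_X)_{X\in\mathcal F}$ for E-admissibility such that $|R_X|=\mu(X)$.*

Equal weights settle the exact problem.

**Proposition 3.** *For all $m\ge2$,*

$$\frac{B_m-1}{16m^5}\le L_E(m,0)\le B_m\,m\log m.$$

A partial order takes at most $m^2$ bits to store. Therefore unions of arbitrary partial orders can improve on unions of bucket orders by at most a polynomial factor in the worst case.

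Using the weights $w$ instead gives our main result.

**Proposition 4.** *Let $0\le\varepsilon\le m^{-7}$ depend on $m$. Put*

$$\Lambda=\min\{\ln(1/\varepsilon),m\},\qquad \Phi=e^{-\Lambda/m}\frac{\Lambda}{\ln\Lambda},$$

*with $\Lambda=m$ when $\varepsilon=0$. As $m\to\infty$,*

$$\Big(1-\frac{6\ln m}{\Lambda}-o(1)\Big)\Phi\ \le\ L_E(m,\varepsilon)^{1/m}\ \le\ (1+o(1))\,\Phi.\tag{2}$$

*In particular, $L_E(m,\varepsilon)^{1/m}\sim\Phi$ whenever $\varepsilon=m^{-\omega(1)}$.*

At $\varepsilon=m^{-7}$, for instance, the length is $\big(\Theta(\log m/\log\log m)\big)^m$. Maximal sets admit no comparable compression, exact or approximate.

**Proposition 5.** *There is a set $F$ of at least $m!/m^4$ rankings such that every subset of $F$ equals $F\cap M(K)$ for some credal set. Consequently, for $0\le\varepsilon\le1/(8m^4)$,*

$$\frac{m!}{8m^4}\le L_M(m,\varepsilon)\le m!.$$

Algorithm 1 is also nearly optimal in how often it consults the credal set. We allow two kinds of queries:

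- the lower expectation of any function on $\{0,1\}^m$;
- a request for a point of $K$ in any specified subset of $\mathbb R^m$, answered by such a point or by "none".

Let $Q(m,\varepsilon)$ be the least worst-case number of queries of a deterministic adaptive algorithm that outputs $E(K)$ up to $\varepsilon m!$ errors, whichever valid answers it receives.

**Proposition 6.** *We have*

$$\frac{B_m-1}{16m^5(m+1)}\le Q(m,0)\le B_m.$$

*Moreover, the bounds (2) hold with $Q$ in place of $L_E$.*

### 3.2. Predictions of imprecise probabilistic tree models

In the tree model of [4, 5], each word $u\in\{0,1\}^k$ with $0\le k<m$ carries an interval $[\alpha_u,\beta_u]$ for the probability that $Y_{k+1}=1$ given $(Y_1,\dots,Y_k)=u$. The credal set is generated by all choices of values in these intervals. The endpoints are arbitrary real numbers in $[0,1]$, so the tree itself is not a finite description.

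**Proposition 7.** *For either rule, the number $T_m$ of predictions produced by such trees satisfies*

$$\binom{m-2}{\lfloor(m-2)/2\rfloor}\le\log T_m\le O(m^52^m).$$

The superexponential gap between the rules thus disappears on trees. Trees are also far from universal. By Propositions 4 and 7, for large $m$ some E-admissible set differs from every tree prediction in more than $m!/m^7$ rankings.

### 3.3. The case of label independence

Here $K=\prod_i[\underline p_i,\overline p_i]$. Write $i\rhd j$ when $\underline p_i>\overline p_j$. The first assertion below is essentially that of [5, §3.3], and we include it to complete the table.

**Proposition 8.** *Under label independence, $E(K)=M(K)$ is the set of linear extensions of $\rhd$. The logarithm of the number of such predictions lies between $\log m!$ and $2m\log(2m)$.*

The prediction must be read from $\rhd$. Imposing only the imprecise ranks, as in the statement of [5, Proposition 4], can admit further rankings.

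**Example 2.** The intervals $[0.6,1]$, $[0,0.4]$, $[0,1]$, $[0,1]$ give the imprecise ranks $[1,3]$, $[2,4]$, $[1,4]$, $[1,4]$. The ranking $3\succ2\succ1\succ4$ respects them, but it is dominated because $1\rhd2$.

## Appendix A. Supplemental material

**Proof of Lemma 1.** A block $J$ has $(|J|-1)!$ cyclic orders. Write down the $|J|$ partial sums of $c$ around one of them. A rotation is $c$-positive exactly when it starts just after a smallest partial sum. There is always such a rotation. Under the additional hypothesis the partial sums are distinct, so there is only one.

For the last claim, the sums $s_k=c_{\sigma(1)}+\dots+c_{\sigma(k)}$ are nonnegative and $s_m=0$. Hence, for $p\in C_\sigma$,

$$\langle c,p\rangle=\sum_{k<m}s_k\,(p_{\sigma(k)}-p_{\sigma(k+1)})\ge0.\qquad\square$$

**Proof of Proposition 1.** Since $q_X\in K$, we have $S_{\mathcal A}\subseteq E(K)$. We will use the following observation twice.

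$(\ast)$ If $p\in C_\sigma$ has tie partition $X$, then a neighbourhood of $p$ in $V_X$ lies in $C_\sigma$.

*Step 1: if $K\cap C_\sigma\cap V_Z\ne\emptyset$ for some $Z\in\mathcal A$, then $\sigma\in S_{\mathcal A}$.*

As $\mathcal A$ is closed under merging, some point of $K\cap C_\sigma$ has its tie partition in $\mathcal A$. Choose such a point $p$ whose tie partition $X$ has the fewest blocks.

Suppose that $q_X\notin C_\sigma$. The segment from $p$ to $q_X$ lies in $K\cap V_X$. Let $p'$ be its last point in $C_\sigma$. By $(\ast)$, the tie partition of $p'$ is not $X$. It is therefore strictly coarser than $X$ and belongs to $\mathcal A$, contradicting the choice of $p$. Hence $\sigma\in[q_X]$.

*Step 2: a penalized distance.*

There are finitely many closed cones $C_\sigma\cap V_X$, and $K$ is compact. We can thus choose $\delta>0$ such that each of these cones that comes within distance $\delta$ of $K$ meets $K$. For $a\in\mathbb R^m$, put

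$$f_a(p)=\operatorname{dist}(p,K)^2+\frac{\delta^2}{m}\|p-a\|^2.$$

This function is continuously differentiable and strongly convex. Let $z_X$ be its minimizer on $V_X$, and let $c_X=\nabla f_a(z_X)\in V_X^\perp$. Both depend continuously on $a$.

Adding $u\in V_X^\perp$ to $a$ changes $f_a$ by a constant on $V_X$. It therefore leaves $z_X$ unchanged and replaces $c_X$ by $c_X-2\delta^2u/m$. If $I$ is a nonempty proper subset of a block, then $u\mapsto\sum_{i\in I}u_i$ is a nonzero functional on $V_X^\perp$. By Fubini's theorem, the sum of $c_X$ over $I$ is nonzero for almost every $a$. Fix $a\in[0,1]^m$ for which this holds for all $X$ and $I$.

*Step 3: counting.*

For $\sigma\in E(K)$, let $z$ minimize $f_a$ on $C_\sigma$, and let $X=X(\sigma)$ be its tie partition. Comparison with a point of $K\cap C_\sigma$ gives $f_a(z)\le\delta^2$. Thus $z$ is within distance $\delta$ of $K$, and $C_\sigma\cap V_X$ meets $K$. By Step 1, $\sigma\in S_{\mathcal A}$ whenever $X(\sigma)\in\mathcal A$.

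By $(\ast)$, $z$ is a local minimizer on $V_X$, so $z=z_X$. Hence $\sigma$ lists the blocks of $X$ in the order prescribed by $z_X$.

Adding to $z$ a positive multiple of the indicator of $\{\sigma(1),\dots,\sigma(k)\}$ keeps it in $C_\sigma$. The derivative of $f_a$ in that direction is therefore nonnegative, so all initial sums of $c_X$ along $\sigma$ are nonnegative. Since each block sums to zero, $\sigma$ orders every block $c_X$-positively.

By Lemma 1, at most $\mu(X)$ rankings have $X(\sigma)=X$. Summing over $X\notin\mathcal A$ proves the bound. $\square$

**Proof of Lemma 2.** The $2^n$ predictions in Definition 2 are distinct, which gives the first claim.

For the second, put $w_i=|R_i|/m!$ and fix $S\subseteq\mathscr R$. For each $i$, one of the two states of the switch disagrees with $S$ on at least half of $R_i$. Choose $I$ uniformly at random, and let $\xi_i$ indicate that this state occurs. The $\xi_i$ are independent fair bits, and the prediction for $I$ differs from $S$ on a fraction at least $\frac12\sum_iw_i\xi_i$ of all rankings.

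If this fraction is at most $\varepsilon\le W/8$, then $\sum_iw_i\xi_i\le W/4$. By Hoeffding's inequality, this has probability at most

$$\exp\Big(-\frac{2(W/4)^2}{\sum_iw_i^2}\Big)\le\exp\Big(-\frac W{8\rho}\Big).$$

A family as in Definition 1 must therefore have at least $e^{W/(8\rho)}$ members. $\square$

**Proof of Proposition 2.** For $a\in[0,1]^m$, let $p_X\in[0,1]^m$ be the orthogonal projection of $a$ onto $V_X$. It replaces each coordinate by the mean over its block. Put $\gamma=1/(2m^2)$, and call $X$ *separated* if any two of its block means differ by more than $\gamma$.

Take $a$ uniformly at random. Means over different blocks are independent, and the mean over $J$ has density at most $|J|$. The probability that $X$ is not separated is thus at most

$$\sum_{\{J,J'\}\subseteq X}2\gamma\min(|J|,|J'|)\le\gamma\sum_{\{J,J'\}\subseteq X}(|J|+|J'|)\le\gamma m^2=\frac12.$$

We may therefore fix $a$, with distinct coordinates, for which the separated partitions carry at least half of the weight.

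Let $X\ne Z$ be separated. Some pair of labels shares a block in exactly one of them. The two corresponding coordinates of $p_X-p_Z$ differ by more than $\gamma$, so

$$\|p_X-p_Z\|^2>\gamma^2/2.$$

The numbers $\|p_X\|^2$ lie in $[0,m]$, which is covered by $8m^5$ intervals of length $\gamma^2/2$. Hence there is a family $\mathcal F$ of separated partitions, with at least a fraction $1/(16m^5)$ of the weight, whose squared norms lie in one such interval. It does not contain the partition into singletons, which was excluded from the start.

For $X\in\mathcal F$, put $c_X=p_X-a\in V_X^\perp$. This vector is nonzero because $a$ has distinct coordinates. Using $\langle a,p_Z\rangle=\|p_Z\|^2$, we obtain, for all $Z\in\mathcal F\setminus\{X\}$,

$$\langle c_X,a\rangle=-\|c_X\|^2<0,\qquad
\langle c_X,p_Z\rangle=\frac{\|p_X\|^2-\|p_Z\|^2-\|p_X-p_Z\|^2}{2}<0.\tag{3}$$

By Lemma 1, we can choose a set $R_X$ of $\mu(X)$ rankings that list the blocks of $X$ by decreasing mean and order each block $c_X$-positively. For $\sigma\in R_X$, we have $p_X\in C_\sigma$, and $\langle c_X,\cdot\rangle\ge0$ on $C_\sigma$.

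Given $\mathcal G\subseteq\mathcal F$, let

$$K_{\mathcal G}=\operatorname{conv}\big(\{a\}\cup\{p_Z:Z\in\mathcal G\}\big).$$

If $X\in\mathcal G$, then $R_X\subseteq E(K_{\mathcal G})$. If $X\in\mathcal F\setminus\mathcal G$, then (3) makes $\langle c_X,\cdot\rangle$ negative on $K_{\mathcal G}$, so $R_X\cap E(K_{\mathcal G})=\emptyset$. Taking $\mathcal G=\{X\}$ also shows that the sets $R_X$ are pairwise disjoint. $\square$

**Proof of Proposition 3.** For the upper bound, apply (1) to the family of all partitions. For the lower bound, apply Proposition 2 with equal weights, and then Lemma 2. $\square$

**Proof of Proposition 4.** Fix $\eta\in(0,1/2)$ and let $m$ be large, so that $7\ln m\le\Lambda\le m$. We prove both bounds up to factors that tend to $1$ as $\eta\to0$.

*Upper bound.* Let $X$ have law $w$. For numbers $t_1,\dots,t_m\ge1$, we have

$$\mathbb E\prod_{J\in X}t_{|J|}\le\exp\Big(\sum_{b=1}^m\frac{t_b-1}{b}\Big).\tag{4}$$

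To see this, expand $\prod_J(1+(t_{|J|}-1))$ as a sum over sets of cycles of a random permutation. The expected number of ways to select $n_b$ cycles of length $b$, for every $b$, equals $\prod_b(b^{n_b}n_b!)^{-1}$ if $\sum_bbn_b\le m$, and is zero otherwise. Dropping this restriction gives (4).

Put $k=(1+\eta)\Lambda/\ln\Lambda$, so that $k\ln k=(1+\eta+o(1))\Lambda$. By (1), it suffices to find a family $\mathcal A$, closed under merging, with

$$w(\mathcal A)\ge1-\varepsilon\qquad\text{and}\qquad|\mathcal A|^{1/m}\le(1+\eta+o(1))\Phi.$$

We distinguish three cases. In the last two, $\varepsilon=e^{-\Lambda}$.

(i) *$\Lambda=m$.* Take all partitions. Then $B_m^{1/m}\sim m/(e\ln m)=\Phi$ by [15, Ch. 6].

(ii) *$m/\ln m<\Lambda<m$.* Take the partitions with at most $k$ blocks. Let $H=\sum_{b\le m}1/b$. Markov's inequality and (4), with every $t_b=k/H$, give

$$1-w(\mathcal A)\le(eH/k)^k=e^{-(1+\eta+o(1))\Lambda}\le\varepsilon.$$

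Moreover, $|\mathcal A|\le\sum_{1\le j\le k}j^m/j!$. A term with $j\le m/\ln^3m$ has $m$-th root $o(\Phi)$. For the other terms, write $j=xm/\ln m$, where $x\le(1+\eta+o(1))\Lambda/m$. Stirling's formula gives $\ln j!=xm+o(m)$ uniformly, so

$$(j^m/j!)^{1/m}=(1+o(1))\frac m{\ln m}\,xe^{-x}\le(1+\eta+o(1))\Phi.$$

Here we used $\ln\Lambda\sim\ln m$. We also used that $xe^{-x}$ increases up to $x=\Lambda/m\le1$, and that $e^{-x}\le e^{-\Lambda/m}$ beyond that point.

(iii) *$\Lambda\le m/\ln m$.* Now $\Phi\sim\Lambda/\ln\Lambda$. Define

$$h(X)=\sum_{J\in X}\frac{|J|}m\ln\frac m{|J|},\qquad\mathcal A=\{X:h(X)\le\ln k\}.$$

Merging blocks decreases $h$, so $\mathcal A$ is closed under merging. The number of partitions with the same block sizes as $X$ is at most $m!/\prod_J|J|!\le e^{mh(X)}$. There are $e^{O(\sqrt m)}$ multisets of block sizes, so $|\mathcal A|^{1/m}\le(1+o(1))k$.

To bound the omitted weight, put $\varphi(x)=\max\{0,x\ln(e/x)\}\in[0,1]$. For $X\notin\mathcal A$,

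$$\sum_{J\in X}\varphi(k|J|/m)\ge k\,(1+h(X)-\ln k)>k.$$

Take $t_b=k^{\varphi(kb/m)}$. By convexity, $t_b-1\le k\,\varphi(kb/m)$. Since $\varphi(x)/x$ is nonincreasing,

$$\sum_b\frac{\varphi(kb/m)}b\le\int_0^e\ln(e/x)\,dx=e.$$

Markov's inequality and (4) now give $1-w(\mathcal A)\le k^{-k}e^{ek}\le\varepsilon$.

*Lower bound.* Put

$$\theta=(1-\eta)\Big(1-\frac{6\ln m}\Lambda\Big),\qquad j=\Big\lfloor\frac{\theta\Lambda}{\ln\Lambda}\Big\rfloor.$$

Then $j\to\infty$ and $j=o(m)$. Let $\mathcal B$ consist of the partitions with $j$ blocks, all of size at most $(1+\eta)m/j$. We have

$$w(\mathcal B)=\frac1{j!}\sum\frac1{b_1\cdots b_j},$$

where the sum runs over the compositions $m=b_1+\dots+b_j$ with parts at most $(1+\eta)m/j$.

We obtain such compositions by choosing, for each $1\le i<j$, the $i$-th partial sum in $[im/j,(i+\eta)m/j)$. Each of these intervals contains at least $\eta m/(2j)$ integers. Hence

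$$w(\mathcal B)\ge j^{-j}\Big(\frac{\eta m}{2j}\Big)^{j-1}\Big(\frac j{2m}\Big)^j\ge\frac1m\Big(\frac\eta{4j}\Big)^j=\frac{e^{-(\theta+o(1))\Lambda}}m.$$

On the other hand, $(b-1)!\le e(b/e)^b$ and $m!\ge(m/e)^m$. Every $X\in\mathcal B$ therefore satisfies

$$w(X)\le\rho:=e^j\Big(\frac{1+\eta}j\Big)^m.$$

Apply Proposition 2 with weights $w$ on $\mathcal B$ and zero elsewhere, and keep only the members of $\mathcal F$ that lie in $\mathcal B$. The resulting switches have at most $\rho m!$ elements each. Their total size $Wm!$ satisfies

$$W\ge\frac{e^{-(\theta+o(1))\Lambda}}{16m^6}\ge8e^{-\Lambda}\ge8\varepsilon,$$

because $\theta\Lambda+6\ln m\le(1-\eta/7)\Lambda$. Lemma 2 gives $L_E(m,\varepsilon)\ge e^{-\Lambda}/\rho$. Taking $m$-th roots,

$$L_E(m,\varepsilon)^{1/m}\ge(1-o(1))\frac{\theta}{1+\eta}\,\Phi.$$

Letting $\eta\to0$ proves (2). $\square$

**Proof of Proposition 5.** Let $v=(1,\dots,m)$ be the position vector of the identity ranking. All position vectors have norm $\|v\|$.

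There are $(m-1)!$ rankings that put label $1$ in position $2$, and $\langle v,r_\sigma\rangle$ is always an integer in $[1,m^3]$. Hence at least $m!/m^4$ of these rankings share one value $s$ of this inner product. Let $F$ be the set of them.

Fix $G\subseteq F$. We construct a credal set under which the dominated members of $F$ are exactly those of $G$. Let $D$ be the convex cone generated by the vectors $r_\pi-v$ with $\pi\in G$, where $D=\{0\}$ if $G$ is empty. Each generator has first coordinate $1$.

Consider a difference $d=r_\sigma-r_\tau$ outside $D$. Such differences exist, for example those with negative first coordinate. Separation gives a vector $q_d$ with $\langle q_d,d\rangle<0$ and $\langle q_d,\cdot\rangle\ge0$ on $D$. After slightly increasing its first coordinate, we may assume that $q_d$ is strictly positive on every generator. After scaling, we may assume that $\frac12\mathbf 1+q_d\in[0,1]^m$.

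Let $K$ be the convex hull of all these points. Differences of position vectors are orthogonal to $\mathbf 1$. Therefore $\tau$ dominates $\sigma$ under $K$ exactly when $r_\sigma-r_\tau\in D\setminus\{0\}$. In particular, the identity dominates every member of $G$.

Conversely, suppose that $\tau$ dominates $\sigma\in F$. Then

$$r_\sigma-r_\tau=t(z-v)\qquad\text{for some }t>0\text{ and }z\in\operatorname{conv}\{r_\pi:\pi\in G\}.$$

The first coordinate gives $t=2-\tau^{-1}(1)$, which forces $t=1$. Taking inner products with $v$ gives $s-\langle v,r_\tau\rangle=s-\|v\|^2$. Since $\|r_\tau\|=\|v\|$, it follows that $r_\tau=v$, and so $r_\sigma=z$. A point of a sphere is not a convex combination of other points of that sphere, so $\sigma\in G$.

Thus $F\cap M(K)=F\setminus G$, and the singletons of $F$ are switches. Lemma 2, with $\rho=1/m!$ and $W\ge m^{-4}$, gives the lower bound. The upper bound holds because $\mathscr R$ has $2^{m!}$ subsets. $\square$

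**Proof of Proposition 6.** Algorithm 1 makes $|\mathcal A|$ queries. The upper bounds follow by using the families in the proofs of Propositions 3 and 4.

For the lower bounds, take the families $\mathcal F$ from those proofs. For $\mathcal G\subseteq\mathcal F$, let $\mathcal P_{\mathcal G}$ be the convex hull of the product distributions with marginals $a$ and $p_X$, $X\in\mathcal G$.

Run the algorithm on $\mathcal P_{\mathcal F}$, and suppose that it makes $Q$ queries. Each lower expectation is attained at one generator. By Carathéodory's theorem, each returned point is a convex combination of the marginals of at most $m+1$ generators. Let $\mathcal G$ collect the partitions used in these ways, so that $|\mathcal G|\le(m+1)Q$.

All answers, including "none", are also valid for $\mathcal P_{\mathcal G}$. The same output must therefore serve both credal sets. Their predictions differ on all of $R_X$ for every $X\in\mathcal F\setminus\mathcal G$.

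For $\varepsilon=0$, this forces $\mathcal G=\mathcal F$, which gives the first lower bound. In the setting of Proposition 4, it forces $W-(m+1)Q\rho\le2\varepsilon\le W/4$. Hence

$$Q\ge\frac{3W}{4(m+1)\rho}\ge\frac{e^{-\Lambda}}{(m+1)\rho},$$

and taking $m$-th roots gives the lower bound in (2). $\square$

**Proof of Proposition 7.** *Lower bound.* Put $n=m-2$, and let $\mathcal S$ be any family of subsets of $[n]$ of size $\lfloor n/2\rfloor$. Give the first $n$ labels the interval $[0,1]$ at every node. Make label $m-1$ always relevant. Make label $m$ relevant exactly when the set of relevant labels in $[n]$ belongs to $\mathcal S$. Then

$$K=\operatorname{conv}\{(\mathbf 1_T,\,1,\,\mathbb 1_{T\in\mathcal S}):T\subseteq[n]\}.$$

For each $S\subseteq[n]$ of size $\lfloor n/2\rfloor$, fix a ranking $\sigma_S$ that lists $S$, then $m$, then $m-1$, then the remaining labels.

If $S\in\mathcal S$, the generator with $T=S$ shows that $\sigma_S\in E(K)$. If $S\notin\mathcal S$, move label $m-1$ to the top. This lowers the expected loss by $\sum_{i\in S\cup\{m\}}(1-p_i)$. The sum is at least $1$ at every generator, because no member of $\mathcal S$ contains $S$. Hence $\sigma_S\notin M(K)$. Under either rule, the prediction therefore determines $\mathcal S$.

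*Upper bound.* We use two facts.

(a) There is an absolute constant $C$ such that $s$ polynomials of degree at most $d\ge1$ in $n$ real variables realize at most $(Csd)^n$ sign patterns in $\{-,0,+\}^s$ [16].

(b) By Carathéodory's theorem and Cramer's rule, the signs of the minors of $(A\mid b)$ determine whether $Ax=b$ has a solution $x\ge0$.

Let $K_u$ be the convex hull of the possible mean vectors of the leaf reached from node $u$. It equals $\{u\}$ at a leaf and $K$ at the root. At an internal node,

$$K_u=\operatorname{conv}\{tv+(1-t)v':t\in\{\alpha_u,\beta_u\},\ v\in K_{u1},\ v'\in K_{u0}\}.\tag{5}$$

We first bound the number of vertices for a fixed tree. Going up from the leaves, we partition the vectors $c\in\mathbb R^m$ into pieces. On each piece, every node $u$ of the current depth has one fixed minimizer of $\langle c,\cdot\rangle$ in $K_u$.

By (5), a minimizer one level higher is determined by the sign of $\langle c,v-v'\rangle$, where $v$ and $v'$ are the minimizers at the two children. By (a), these at most $2^m$ signs split each piece into $2^{O(m^2)}$ pieces. Every vertex is the unique minimizer for some $c$. Hence each $K_u$ has at most $N=2^{O(m^3)}$ vertices.

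Now let the endpoints vary. There are fewer than $2^{m+1}$ of them. Again going up from the leaves, we partition their possible values into classes. Within a class, every node of the current depth has a fixed list of at most $N$ vectors whose convex hull is $K_u$. The coordinates of these vectors are polynomials in the endpoints, of degree at most the height of the node.

One level higher, (5) gives at most $2N^2$ candidates per node. Append a coordinate $1$ to each candidate and take them as the columns of a matrix. Over all nodes, these matrices have $2^{O(m^4)}$ minors, each of degree $O(m^2)$. By (a), their signs split a class into $2^{O(m^42^m)}$ subclasses.

By (b), whether a candidate lies in the convex hull of given others is constant on a subclass. Deleting redundant candidates one at a time therefore leaves a fixed list of at most $N$ vertices. After $m$ levels, there are $2^{O(m^52^m)}$ classes.

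At the root, $M(K)$ is determined by the signs of $\langle r_\sigma-r_\tau,v\rangle$ over all $\sigma,\tau$ and all listed $v$. The condition $\sigma\in E(K)$ asks whether

$$\sum_v\lambda_v=1,\qquad\sum_v\lambda_v(v_{\sigma(i)}-v_{\sigma(i+1)})-s_i=0\quad(1\le i<m)$$

has a solution with $\lambda,s\ge0$. By (b), both predictions are thus determined by the signs of $2^{O(m^4)}$ further polynomials of degree $O(m^2)$. One more application of (a) gives $\log T_m=O(m^52^m)$. $\square$

**Proof of Proposition 8.** Suppose that $\sigma$ places $j$ before $i$ although $i\rhd j$. Exchanging these two labels lowers the expected loss by a positive multiple of $p_i-p_j$, which is positive throughout $K$. Hence $\sigma\notin M(K)$.

Conversely, let $\sigma$ extend $\rhd$. As in [5, Algorithm 2], put $p_{\sigma(k)}=\min_{l\le k}\overline p_{\sigma(l)}$. Then $p\in K\cap C_\sigma$, so $\sigma\in E(K)\subseteq M(K)$.

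Finally, every single ranking is a possible prediction. The relation $\rhd$ depends only on the weak order of the $2m$ endpoints, so there are at most $(2m)^{2m}$ predictions. $\square$
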